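# The Number of Robust Attractors of a Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory vectors of a dense associative memory can act as features, so that $K$ of them create far more than $K$ attractors. We determine how many. We consider binary neurons, a rectified polynomial energy of degree $n$, and arbitrary memories whose entries have magnitudes between $a>0$ and $1$. Neurons are updated in a fixed cyclic order, with ties resolved to $+1$. An attractor is counted if it corrects every corruption of a fraction $\delta<1/4$ of the neurons. For large $K$, the best such network, with any number of neurons, holds $\Lambda^{-n+o(n)}$ bits per memory, where $\Lambda=1+2a\delta/(1-4\delta)$. There is a sharp transition at $n=\ln K/\ln\Lambda$. Above it every network has at most polynomially many robust attractors. Below it their number can be exponential in a power of $K$. For $\delta<1/6$ the transition stays in the same place when recall is required for every order of updates.

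## 1 Introduction

In the standard model of associative memory [1], each stored vector is meant to produce one attractor. Krotov and Hopfield [2] showed that with an energy of degree $n$ this remains possible for about $N^{n-1}$ random vectors on $N$ neurons. Exponential energies allow exponentially many [3, 4]. All these results spend one memory vector, or equivalently one hidden unit, on each attractor. Measured against the number of hidden units, the capacity is linear [5].

The experiments of [2] suggest a more economical use of the same model. At large $n$ the learned memories resemble whole patterns and act as prototypes. At small $n$ they act as features, each shared by many patterns. Features can be combined, and this can produce exponentially many attractors. Chaudhuri and Fiete [6] obtained exponentially many error-correcting states in a pairwise network built on an expander graph. Shafiei Kafraj, Krotov and Latham [7] obtained $2^K$ fixed points from $K$ threshold hidden units, with continuous visible neurons and robustness to random noise.

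The closest work is that of Lucas and Krotov [8]. They store on the order of $N^{n-1}$ random words of a sparse parity-check code in a memory of fixed degree $n$, and prove that all the codewords acquire extensive energy barriers. They also point out the obstacle that drives our upper bound: a corrupted cue can be captured by a single stored vector.

These are analyses of particular constructions. What is the largest number of robust attractors that any choice of $K$ memories can create? How does it depend on $n$? At what degree does it become impossible to build a large family of attractors out of features?

This paper answers these questions for rectified polynomial energies, worst-case errors, and memories whose entries are bounded away from zero. We first prove an upper bound that holds for all such memories. We then construct networks that match it up to a factor $e^{o(n)}$ in the number of bits, when the neurons are updated in cyclic order. At fixed $n$ these networks need only $O(N)$ memories for $e^{cN}$ attractors, and their recall is exact. The attractors form a code of our choosing. They are not arbitrary prescribed patterns.

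## 2 Associative memory with large basins of attraction

The network has $N$ neurons $\sigma_i=\pm1$ and $K$ memories $\xi^\mu$, which satisfy
$$a\le|\xi^\mu_i|\le1 .$$
Binary memories correspond to $a=1$. For vectors indexed by neurons we write $\langle x,y\rangle=\frac1N\sum_ix_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Up to a positive factor, the rectified polynomial energy of [2] is
$$E=-\sum_{\mu=1}^KF(m_\mu),\qquad m_\mu=\langle\xi^\mu,\sigma\rangle,\qquad F(x)=x_+^n,$$
where $x_+=\max(x,0)$ and $n\ge2$ is an integer. The update rule is also that of [2]:
$$\sigma_i\leftarrow \mathrm{Sign}(\Delta_i),\qquad \Delta_i=E(\sigma_i=-1)-E(\sigma_i=+1).$$
We take $\mathrm{Sign}(0)=+1$ and update the neurons in repeated sweeps $1,2,\dots,N$.

A fixed point is a *robust attractor* if the dynamics converges to it from every state within Hamming distance $\delta N$. Let $M(K,n)$ be the largest number of robust attractors, over all $N$ and all choices of at most $K$ memories.

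**Theorem 1.** *Fix $0<\delta<1/4$ and $0<a\le1$, and put*
$$\Lambda=1+\frac{2a\delta}{1-4\delta}.$$
*For any $1<\lambda_-<\Lambda<\lambda_+$ there is a constant $C$ such that, for all $n\ge2$ and $K\ge2$,*
$$\frac{K}{C\lambda_+^{\,n}}-1\ \le\ \ln M(K,n)\ \le\ C\,\frac{K}{\lambda_-^{\,n}}+C\ln K. \tag{1}$$

At fixed $n$ and large $K$, the number of stored bits is therefore proportional to $K$, and each bit costs $\Lambda^{n+o(n)}$ memories. If instead $K=\lfloor\lambda^n\rfloor$ and $n\to\infty$, then
$$M\le K^{O(1)}\quad\text{for }1<\lambda<\Lambda,\qquad\qquad M=\exp\Big(K^{\,1-\frac{\ln\Lambda}{\ln\lambda}+o(1)}\Big)\quad\text{for }\lambda>\Lambda. \tag{2}$$
For binary memories $\Lambda=(1-2\delta)/(1-4\delta)$, which equals $4/3$ at ten percent errors.

The construction behind (1) uses the order of updates and the rule for ties. For $\delta<1/6$ the location of the transition depends on neither.

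**Theorem 2.** *Fix $0<\delta<1/6$, $0<a\le1$ and $\lambda_+>\Lambda$. There is $c>0$ such that, for all large $n$, some network with at most $\lambda_+^n$ memories has at least $\exp(e^{cn})$ fixed points with the following property. Each attracts all states within distance $\delta N$, under every schedule that updates each neuron infinitely often, and no tie occurs on the way.*

The value of $\Lambda$ has a simple heuristic explanation. By Plotkin's bound [9], a large family of states at mutual distance $2\delta N$ must vary on at least $4\delta N$ neurons. A memory shared by the whole family can overlap with its members only through the remaining neurons, so its overlap is at most $1-4\delta$. A corrupted cue can raise this overlap by $2a\delta$. This multiplies one term of the energy by $\Lambda^n$, and the other memories must outweigh that term.

Below, $c$ and $C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ never depend on $n$, $N$ or $K$.

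## 3 The case of arbitrary memories

This section proves the upper bound in (1). We show that a robust attractor has a field of definite size on more than $(1-4\delta)N$ neurons, and then we count the possible fields.

Since $\Lambda$ is continuous in $\delta$, we may decrease $\delta$ slightly. Networks with bounded $N$ have boundedly many states, so we may then assume that the attractors correct $r$ errors, for an integer $r$ with $\delta N\le r\le N/4$. Put $g=2a\delta$, and choose $0<\epsilon\le g/4$ and $\lambda$ so that
$$\lambda_-<\lambda<\lambda_1:=1+\frac{g}{1-4\delta+2\epsilon}.$$

Updates never raise the energy, so an attractor minimizes $E$ on its ball of radius $r$. The balls of different attractors are disjoint, so any two attractors satisfy
$$\|\sigma-\sigma'\|^2\ge8\delta. \tag{3}$$
If $E=0$ at an attractor, then $E$ vanishes on its ball, all updates are ties, and all its neurons equal $+1$. We discard this one state.

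For a state with $E<0$ define
$$h=\Big(\frac1K\sum_\mu (m_\mu)_+^n\Big)^{1/n},\qquad q_\mu=h^{2-n}(m_\mu)_+^{n-1},\qquad \theta=\frac1K\sum_\mu q_\mu,\qquad u=\frac1K\sum_\mu q_\mu\xi^\mu .$$
We call $u$ the field. Since $m_\mu\le1$, these definitions and the power mean inequality give
$$\langle u,\sigma\rangle=h^2,\qquad |u_i|\le\theta,\qquad h^2\le\theta\le h\le1.$$

Let $\sigma$ be an attractor, and let $\sigma'$ be a state in its ball, with overlaps $m'_\mu$. For every $\mu$,
$$0\le F(m'_\mu)-F(m_\mu)-F'(m_\mu)(m'_\mu-m_\mu)\le nKh^{n-2}\langle u,\sigma-\sigma'\rangle. \tag{4}$$
Indeed, the middle expressions are nonnegative by convexity. Their sum over $\mu$ equals the right side plus $E(\sigma)-E(\sigma')\le0$. Taking $\sigma'$ to be a single flip shows that $u_i\sigma_i\ge0$ for all $i$.

### The field cannot be small on many neurons

*For a small enough constant $c_0>0$, put $\tau=c_0\min(1,\lambda^n/K)$. Then at every attractor fewer than $(4\delta-\epsilon)N$ neurons have $|u_i|<\tau$.*

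Some memory has positive overlap with the attractor. Flipping up to $r$ neurons towards the signs of this memory makes its overlap at least $g$. Hence $Kh^n\ge g^n$, and
$$h^2\ge g^2K^{-2/n}\ge(g/\lambda)^2\min(1,\lambda^n/K).$$
For small $c_0$ this gives $\tau\le\epsilon h^2\le\epsilon\theta$.

Suppose that $Z=\{i:|u_i|<\tau\}$ has at least $(4\delta-\epsilon)N$ elements. Then $h^2=\langle u,\sigma\rangle\le\theta(1-4\delta+2\epsilon)$. Since $\theta\le h$, it follows that
$$g/h\ge\lambda_1-1. \tag{5}$$

Draw a memory with probability $q_\mu/(K\theta)$, and consider its disagreement with $\sigma$ on $Z$,
$$d_\mu=\frac1{2N}\sum_{i\in Z}\big(|\xi_i^\mu|-\xi_i^\mu\sigma_i\big)\in[0,1].$$
Its mean is at least $\frac12\big(a(4\delta-\epsilon)-\epsilon\big)\ge3g/4$. So $d_\mu\ge g/2$ with probability at least $g/4$. One memory with $d_\mu\ge g/2$ therefore has $q_\mu\ge g\theta/4\ge gh^2/4$. For this memory $m_\mu>0$ and
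$$(m_\mu/h)^{n-1}\ge gh/4. \tag{6}$$

Flip $r$ neurons of $Z$ at which $\xi^\mu_i\sigma_i<0$, or all such neurons if there are fewer. The overlap $m_\mu$ rises by at least $g$. By the binomial formula and $\binom nj\ge\binom{n-2}{j-2}$, the middle expression in (4) is at least $g^2(m_\mu+g)^{n-2}$. Also $\langle u,\sigma-\sigma'\rangle\le\tau$. Thus
$$\tau\ge\frac{g^2}{nK}\Big(\frac{m_\mu+g}{h}\Big)^{n-2}.$$

If $h\le g/\lambda_1$, the ratio in brackets is at least $\lambda_1$. Otherwise (5) and (6) show that it is at least $(g^2/4\lambda_1)^{1/(n-1)}\lambda_1$. In both cases $\tau\ge c\lambda_1^n/(nK)$, with $c$ independent of $c_0$. Since $\lambda_1>\lambda$, this contradicts $\tau\le c_0\lambda^n/K$ when $c_0$ is small.

### The field nearly determines the attractor

*Put $t=\tau\sqrt{\epsilon/8}$. A class of attractors whose fields are within distance $t$ of each other has at most $8\delta/\epsilon$ members.*

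Fix one member, with field $u^0$. Let $w$ equal this member on the neurons with $|u_i^0|\ge\tau$, and zero elsewhere. If another member $\sigma$ disagrees with $w$ at one of these neurons, then $|u_i-u_i^0|\ge\tau$. This happens at most $(t/\tau)^2N$ times, so
$$\|\sigma-w\|^2\le4\delta-\epsilon+4(t/\tau)^2=4\delta-\epsilon/2 .$$
If the class has $k$ members, (3) gives
$$8\delta k(k-1)\le\sum_{\sigma,\sigma'}\|\sigma-\sigma'\|^2\le2k\sum_\sigma\|\sigma-w\|^2\le k^2(8\delta-\epsilon).$$
Hence $k\le8\delta/\epsilon$.

### Counting the fields

We use Maurey's sampling argument [10]. Suppose that $v=\frac1K\sum_\mu p_\mu\xi^\mu$ with $\frac1K\sum_\mu|p_\mu|\le R$. Then $v$ is the mean of a random vector with values in $\{0,\pm R\xi^1,\dots,\pm R\xi^K\}$. The average of $s$ independent copies has mean square error at most $R^2/s$. So all such $v$ are covered by $\binom{2K+s}{s}$ balls of radius $R/\sqrt s$.

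If $K\le\lambda^n$, then $t$ is a constant. Taking $R=1$ and $s=\lceil4/t^2\rceil$ divides the attractors into at most $(2K+1)^s$ classes of bounded size. This proves $\ln M\le C\ln K$. In this regime a bounded list of memories identifies an attractor up to boundedly many alternatives.

For $K>\lambda^n$ the same choice would give a bound quadratic in $K/\lambda^n$. To improve it, we show that close fields have close coefficients.

Let $p=n/(n-1)$, and define the $L^p$ norm and the pairing by averaging over $\mu$. For $1<p\le2$, the function $\frac12\|q\|_p^2$ is strongly convex with modulus $p-1$ in this norm [11]. Its gradient at our vector $q$ is $m_+$. For any two states with $E<0$ we obtain
$$\langle u-u',\sigma-\sigma'\rangle=\frac1K\sum_\mu(q_\mu-q'_\mu)(m_\mu-m'_\mu)\ge\frac1K\sum_\mu(q_\mu-q'_\mu)\big((m_\mu)_+-(m'_\mu)_+\big)\ge\frac{\|q-q'\|_p^2}{n-1}.$$

Consequently, in a class whose fields have diameter at most $d$, we have $\|q-q'\|_1\le\sqrt{2nd}$. Apply the sampling argument to the differences between the fields and the field of one fixed member, with $R=\sqrt{2nd}$ and $s=32n/d$. The class splits into at most $\binom{2K+s}{s}$ classes of diameter at most $d/2$.

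Start from $d=2$ and repeat until $d\le t$. The values of $s$ double at each step and stay below $S=32n/t$. Since $\ln\binom{2K+s}{s}\le s\ln\big(e(1+2K/s)\big)$, the logarithm of the final number of classes is at most
$$4S\ln\big(e(1+2K/S)\big)\le Cn^2K/\lambda^n\le CK/\lambda_-^n .$$
Each class has bounded size, so the upper bound in (1) is proved.

## 4 An example that attains the bound

All the memories in our example share a common background. On the other neurons they cancel to first order, and their second order terms imitate a pairwise network. That network is supplied by the following statement, proved in the next section.

**Lemma 1.** *Fix $0<\alpha<1/20$. For an unbounded sequence of sizes $L$ with bounded consecutive ratios, there is a network*
$$y_i\leftarrow\mathrm{Sign}\Big(J_{i0}+\sum_{j\ne i}J_{ij}y_j\Big)$$
*on $L$ neurons with the following properties. The couplings are symmetric integers, the biases are integers, and $|J_{i0}|+\sum_j|J_{ij}|\le C$. The argument of the sign never vanishes. There are at least $e^{cL}$ fixed points such that sweeps started within distance $(1/4-3\alpha)L$ of one of them converge to it, staying within distance $L/4$ throughout.*

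### The memories

Fix $\Lambda<\lambda<\lambda_+$, and let $N=\lfloor(1/4-3\alpha)L/\delta\rfloor$. In the order of updating, the neurons are:

- $bN$ background neurons;
- $\lceil\alpha L/n\rceil$ reference neurons;
- the $L$ neurons of Lemma 1, which we call code neurons.

As $\alpha\to0$ and $L\to\infty$, we have $L/N\to4\delta$ and $b\to1-4\delta$, uniformly in $n$. Fix $\alpha$ so small that, for large $L$,
$$b\ge8\alpha,\qquad 1+\frac{aL}{2Nb}\le\lambda. \tag{7}$$

Choose a small constant $c_1$, then a large constant $C_1$, then a large constant $C_2$. Put $\gamma=c_1/n^3$, assume $N\ge C_2n^{14}$, and let $K_0=2^s$ be the first power of two above $C_1n^7\lambda^nN$.

Replace each bias $J_{i0}$ by a coupling to a reference neuron, distributing the code neurons evenly among the references. Regard a coupling $J$ as $|J|$ parallel signed edges. The resulting multigraph has maximum degree $O(n)$, so greedy edge coloring splits it into $O(n)$ matchings.

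Each matching gives a batch of $K_0$ memories, indexed by $\mu\in\mathbb F_2^s$. They equal $1$ on the background. On the reference and code neurons they have the *varying entries*
$$\xi_i^\mu=a\,s_i(-1)^{v_i\cdot\mu}.$$
Call each matched pair, and each unmatched neuron, a group. The vector $v_i$ is shared within a group. The vectors of the groups are drawn at random, without replacement, from those with first coordinate $1$. The signs $s_i$ are random and independent between groups, and for a matched pair $s_is_j$ is the sign of its edge.

This choice has two exact consequences:

- The varying parts of the memories in a batch come in opposite pairs, obtained by changing the first coordinate of $\mu$.
- For two different neurons with varying entries, $\sum_\mu\xi_i^\mu\xi_j^\mu$ equals $a^2K_0s_is_j$ if they are matched and zero otherwise.

We add one extra batch. It equals $1$ on both the background and the references, and uses the empty matching on the code neurons. The total number of memories is at most
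$$Cn^8\lambda^nN. \tag{8}$$

We need two further properties.

1. Within a batch, the varying parts of two different memories that do not form an opposite pair have inner product at most $\gamma^2/2$.
2. For at least half of the fixed points of Lemma 1, completed by $+1$ on the other neurons, the overlap with the varying part of every memory is at most $1/n$ in absolute value.

For the first, the character $(-1)^{v\cdot(\mu+\nu)}$ has mean zero over the admissible $v$. Hoeffding's inequality holds for sampling without replacement [12]. Applied separately to pairs and to singletons, it bounds the failure probability by $4e^{-c\gamma^4N}$ for each $\mu,\nu$. For the second, the random signs give failure probability at most $2e^{-N/(4n^2)}$ for each memory and fixed point. By (8) and $N\ge C_2n^{14}$, a union bound and Markov's inequality show that some choice has both properties. We fix it, and keep the fixed points in property 2.

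### The dynamics

Consider a state whose background is $+1$ and whose code neurons are within distance $L/4$ of a kept fixed point. The references may be arbitrary.

Fix a batch and a neuron $i$ with varying entries in it. Let $t_\mu$ be the contribution to $m_\mu$ of the varying entries other than $i$. The constant entries contribute $b'=b$, except in the extra batch, where $|b'-b|\le2\alpha/n$. The contribution of the batch to $N\Delta_i/2$ is exactly
$$\sum_\mu\xi_i^\mu f(b'+t_\mu),$$
where $f(x)$ is the average of $F'$ over $[x-a/N,\,x+a/N]$. Because of the opposite pairs, we can replace $f(b'+t)$ by its odd part
$$\tfrac12\big[f(b'+t)-f(b'-t)\big]=f'(b')\,t+\mathcal R(t).$$
The linear terms reproduce the couplings of the matching. It remains to bound the remainders.

For $|t|\le\gamma$, Taylor's theorem gives $|\mathcal R(t)|\le Cn^4b^n|t|^3$. Orthogonality of characters gives $\sum_\mu t_\mu^2\le2K_0/N$. The memories with $|t_\mu|\le\gamma$ thus have total remainder at most $Cn^4b^n\gamma K_0/N$.

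There are few other memories. Suppose $k$ of them have $t_\mu>\gamma$. No two of these are opposite. Applying the Cauchy–Schwarz inequality to the sum of their varying parts, and using property 1, we get
$$k^2\gamma^2\le k+k^2\gamma^2/2 .$$
So at most $4/\gamma^2$ memories have $|t_\mu|>\gamma$. By property 2, each satisfies $|t_\mu|\le aL/(2N)+C/n$. By (7), its remainder is at most $Cn^2b^n\lambda^n$.

We have $cn^2b^n\le f'(b)\le Cn^2b^n$. Summing over the $O(n)$ batches gives, for a code neuron,
$$\frac N2\Delta_i=\frac{a^2K_0f'(b)}{N}\Big[\sum_{j}J_{ij}\sigma_j+O\Big(n^3\gamma+\frac{n\lambda^nN}{\gamma^2K_0}\Big)\Big], \tag{9}$$
where the sum includes the references. Our choice of $c_1$ and $C_1$ makes the error in brackets smaller than $1/2$.

For a reference neuron, the same calculation bounds the contribution of the ordinary batches by $Cn^3b^nK_0/N$. Every memory of the extra batch contributes a nonnegative amount. At least half of them have $t_\mu\ge0$, and together these contribute at least $cnb^nK_0$. Hence $\Delta_i>0$.

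Now start within distance $\delta N\le(1/4-3\alpha)L$ of a kept fixed point. Background neurons always update to $+1$, since $F$ is nondecreasing and all their memory entries are $1$. The references then update to $+1$. By (9), the code neurons then make exactly the updates of the pairwise network. By Lemma 1 they stay in the region where these estimates hold, and they converge. We have obtained at least $e^{cN}$ robust attractors.

Finally, let $K\ge C\lambda_+^n$ with $C$ large. Take the largest available $N$ for which (8) is at most $K$. Then $N\ge cK/(n^8\lambda^n)$, which is at least $C_2n^{14}$ and at least $cK/\lambda_+^n$. This gives the lower bound in (1). For smaller $K$ that bound only asks for one attractor, which the single memory $(1,\dots,1)$ provides.

## 5 Relationship to a network with pairwise interactions

This section proves Lemma 1. We start from a polynomial whose gradient corrects errors, and arrange for one sweep of a pairwise network to perform one gradient step.

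Call a polynomial *local* if its degree and coefficients are bounded and each variable occurs in boundedly many monomials. Divide $k\ell$ coordinates into $k$ blocks of length $\ell$. For $z\in[-1,1]^{k\ell}$ and a binary word $\zeta$, the *error profile* is
$$e_w=\frac1{2\ell}\sum_{j\in w}(1-\zeta_jz_j),\qquad w=1,\dots,k .$$

**Lemma 2.** *Fix $0<\alpha<1/20$ and $\kappa_0\ge1$. There are constants $\ell$ and $D\ge2/\alpha$ with the following property. For every $k=D,2D,4D,\dots$ there are a code of at least $2^k$ words in $\{\pm1\}^{k\ell}$, a local polynomial $\Psi$, and a rule that declares certain blocks safe for each profile, such that:*

*(a) If $\zeta$ is a codeword and $j$ lies in a block that is safe for the profile of $z$, then $\zeta_j\,(\partial_j\Psi)(\kappa z)\ge1/(3\ell)$ for all $1\le\kappa\le\kappa_0$.*

*(b) If $e^0$ has mean at most $1/4-2\alpha$, there is a profile $\bar e\ge e^0$ with $\sum\bar e\le(1+\alpha)\sum e^0$ for which the following holds. Consider any sequence of profiles starting at $e^0$. Suppose that, as long as it stays below $\bar e$, no safe block increases its error, and any block that stays safe eventually reaches error zero. Then the sequence stays below $\bar e$ forever and is eventually zero.*

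The proof is in Appendix A. Here we need only $\kappa_0=1$.

For a small constant $\eta>0$, put $G(z)=\frac12\sum_jz_j^2+\eta\Psi(z)$. In the spirit of the concave–convex procedure [13], we write it as
$$G(z)=\sum_pg_p(l_p(z)),$$
where the $l_p$ are integer linear forms and each $g_p$ is convex on the range of $l_p$ over $[-1,1]^{k\ell}$.

To do so, use polarization to write each monomial of $\Psi$ as a combination of powers of integer linear forms. Adding $Cl_p^2$ to each term makes it convex. The remaining quadratic form, $\frac12\sum z_j^2-\eta C\sum l_p^2$, is diagonally dominant for small $\eta$. It is therefore a nonnegative combination of terms $z_j^2$ and $(z_j\pm z_{j'})^2$. All the forms have bounded size, each variable occurs in boundedly many of them, and $g_p'$ and $g_p''$ are bounded.

Each nondecreasing function $g_p'$ can be approximated uniformly by a staircase
$$b_p+\sum_sw_{ps}\,\mathrm{Sign}(x-\theta_{ps}),\qquad w_{ps}>0 .$$
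We use boundedly many steps, with all parameters on a fixed rational grid. We choose the accuracy so that the resulting approximation $\tilde G_j$ to $\partial_jG$ has error at most $\eta/(12\ell)$.

Introduce an auxiliary neuron $x_{ps}$ for each step. Represent $z_j$ as the average of $R$ neurons $y_{j1},\dots,y_{jR}$. The constant $R\ge8\ell/\eta$ is taken so large that auxiliary neurons form at most a fraction $\alpha/2$ of the total number $L$. The energy of the pairwise network is
$$-\sum_p\Big[b_p\,l_p(z)+\sum_sw_{ps}x_{ps}\big(l_p(z)-\theta_{ps}\big)\Big]+\frac1R\sum_{j,i}\Big(\frac{2i-1}{R}-1\Big)y_{ji}.$$
Update the auxiliary neurons first, and then the $y$ neurons block by block. A sweep sets
$$x_{ps}=\mathrm{Sign}\big(l_p(z)-\theta_{ps}\big),\qquad y_{ji}=\mathrm{Sign}\Big(\tilde G_j+1-\frac{2i-1}{R}\Big).$$
The new $z_j$ equals $\mathrm{Sign}(\tilde G_j)$ if $|\tilde G_j|\ge1$, and otherwise lies within $1/R$ of $\tilde G_j$. In a safe block, part (a) gives
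$$\zeta_jz_j^{\rm new}\ge\min\Big(1,\ \zeta_jz_j+\frac{\eta}{8\ell}\Big).$$

A start with at most $(1/4-3\alpha)L$ wrong neurons has a profile of mean at most $1/4-2\alpha$. Part (b), applied to the profiles at the ends of sweeps, shows that $z$ reaches $\zeta$ and stays there. The auxiliary neurons then take values determined by $\zeta$.

At any moment, all blocks except the one being updated obey the bound $\bar e$. The distance to the fixed point is therefore at most
$$(1/4-\alpha)L+\alpha L/2+L/k\le L/4 .$$

Finally, multiply the energy by a constant that makes all couplings and biases even integers, and add $1$ to each bias. This removes ties and changes no update. Lemma 1 follows, and with it Theorem 1.

## 6 Discussion and conclusions

A higher degree allows more random prototypes to be stored on a given number of neurons [2]. Theorem 1 shows that it has the opposite effect on the optimal number of bits per memory, which falls by a factor $\Lambda$ with each additional degree, up to subexponential corrections. By (2), once $n$ exceeds $\ln K/\ln\Lambda$ by a fixed factor, no choice of memories gives more than polynomially many robust attractors. This is a counterpart of the feature to prototype transition that does not depend on a data set or a learning rule.

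The result has several limits. It describes what a network can represent, and says nothing about what training finds. It needs memory entries bounded away from zero, and $\Lambda\to1$ as $a\to0$. In particular, it does not apply to the learned MNIST memories of [2], many of whose entries nearly vanish. The constants in the construction are very large. For arbitrary orders of updates we have located the transition only when $\delta<1/6$, and we have not determined the growth of the number of attractors beyond it. For unrectified energies of odd degree, terms of opposite sign can cancel and the convexity argument of Section 3 fails. We leave that case open.

## Appendix A. Details of the decoding polynomial

We prove Lemma 2. The code is an expander code [14] with unequal local codes, of the type studied by Guruswami and Indyk [15] and by Roth and Skachek [16], concatenated with a Hadamard code. Decoding such codes up to an error fraction near $1/4$ goes back to [15]. Our task is to do it with the gradient of a local polynomial.

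**The code.** Let $D$ be a large power of two. Repeated 2-lifts of the complete bipartite graph give simple $D$-regular bipartite graphs with $k=D,2D,4D,\dots$ vertices on each side, whose nontrivial eigenvalues are at most $2\sqrt{D-1}$ in absolute value [17]. Call the two sides blocks and checks. Let $A$ be the matrix that averages over the blocks adjacent to a check, and put $B=A^{\mathsf T}A$.

Label the edges by elements of $\mathbb F_D$. Require the labels at each block to lie in a Reed–Solomon code of dimension $\lceil(1-\alpha)D\rceil$, and the labels at each check in one of dimension $\lceil2\alpha D\rceil$. Counting constraints shows that the solutions have dimension at least $\alpha Dk\ge k$.

Two solutions that differ at a block differ on at least $\alpha D$ of its edges. Two that differ at a check differ on at least $(1-2\alpha)D$ of its edges. Write the labels at each block as a row of a Hadamard matrix of order $\ell=D^D$. This gives the codewords $\zeta\in\{\pm1\}^{k\ell}$.

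**Safe blocks.** Put $\rho=1/4-\alpha$ and $\nu=\alpha^2/(8\kappa_0)$. For a profile $e\in[0,1]^k$, call block $w$ *clear* if
$$\big[A^{\mathsf T}(Ae-\rho)_+\big]_w\le\nu .$$
Call it *safe* if it is clear and $\sum_{w'\text{ not clear}}B_{ww'}\le\nu$. Increasing the profile can only enlarge the set of unsafe blocks.

**Proof of (b).** If $e$ has mean at most $\rho$, the eigenvalue bound gives
$$\sum_v\big((Ae)_v-\rho\big)_+^2\le\frac4D\sum_we_w .$$
The matrices $A$ and $B$ are doubly stochastic. Two applications of Markov's inequality therefore bound the number of unsafe blocks by $(1+\nu^{-1})\nu^{-2}(4/D)\sum e$. We take $D$ so large that this is at most $(\alpha/2)\sum e$.

Let $U_0$ be empty, and let $U_{i+1}$ be the set of blocks that are unsafe for the profile $\max(e^0,1_{U_i})$. These sets increase. By induction $|U_i|\le\alpha\sum e^0$, because the profile then has sum at most $(1+\alpha)\sum e^0\le\rho k$. Let $U$ be the limit, and put $\bar e=\max(e^0,1_U)$.

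For every profile below $\bar e$, all blocks outside $U$ are safe. Their errors cannot increase, so the sequence stays below $\bar e$. Eventually these blocks have error zero, and the total error is at most $|U|\le\alpha\sum e^0$. Repeat the argument from that moment. After finitely many repetitions the set $U$ is empty, and all errors vanish.

**Proof of (a).** For $z\in[-\kappa_0,\kappa_0]^{k\ell}$ and a codeword $\zeta$, define the block overlaps and the margin at check $v$ by
$$o_w(z,\zeta)=\frac1\ell\sum_{j\in w}\zeta_jz_j,\qquad \Gamma_v(z,\zeta)=\min_{\zeta'}\big[A\big(o(z,\zeta)-o(z,\zeta')\big)\big]_v .$$
The minimum runs over codewords whose labels at $v$ differ from those of $\zeta$, and is $+\infty$ if there are none. Put
$$\beta_w(z,\zeta)=\big[A^{\mathsf T}(2\alpha-\Gamma(z,\zeta))_+\big]_w .$$
If $\zeta$ and $\zeta'$ differ on block $w$, they differ at $\alpha D$ or more adjacent checks. At each of these their margins have sum at most zero. Hence
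$$\beta_w(z,\zeta)+\beta_w(z,\zeta')\ge4\alpha^2. \tag{10}$$

Let $\omega$ equal $1$ on $[0,\alpha^2]$, vanish beyond $2\alpha^2$, and be linear in between. Define
$$\psi_w(z)=\max_\zeta\ \omega\big(\beta_w(z,\zeta)\big)\,\big(\kappa_0+o_w(z,\zeta)\big).$$
This function is bounded and depends only on blocks within two steps of $w$. By (10), it equals $\kappa_0+o_w(z,\zeta)$ whenever $\beta_w(z,\zeta)\le\alpha^2$. As a function of one coordinate in a block $w'\ne w$, it has Lipschitz constant at most
$$4\kappa_0\alpha^{-2}B_{ww'}/\ell. \tag{11}$$

Now let $z\in[-1,1]^{k\ell}$ have profile $e$ with respect to $\zeta$. The overlaps of a block of $z$ with two distinct Hadamard rows have sum at most $1$. The distance of the check code then gives $\Gamma_v(z,\zeta)\ge1-2\alpha-4(Ae)_v$. Margins are homogeneous in $z$, so for $1\le\kappa\le\kappa_0$,
$$\beta_w(\kappa z,\zeta)\le4\kappa_0\big[A^{\mathsf T}(Ae-\rho)_+\big]_w .$$
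For a clear block this is at most $\alpha^2/2$. Thus $\psi_w=\kappa_0+o_w(\cdot,\zeta)$ on a neighborhood of $\kappa z$ of fixed radius.

Let $\Psi$ be the sum of the Bernstein polynomials of the $\psi_w$. Explicitly, $\Psi(z)=\sum_w\mathbb E\,\psi_w(Z)$, where the $Z_j$ are independent averages of $T$ independent variables with values $\pm\kappa_0$ and mean $z_j$. For constant $T$ this is a local polynomial. Each of its partial derivatives is an expected difference quotient, between points that approach $z$ in probability as $T$ grows.

Take $j$ in a safe block $w$, and consider $\zeta_j(\partial_j\Psi)(\kappa z)$. Boundedly many blocks contribute. Up to errors that vanish uniformly as $T\to\infty$, block $w$ contributes $1/\ell$ and the other clear blocks contribute zero. By (11), the blocks that are not clear contribute at most $4\kappa_0\alpha^{-2}\nu/\ell=1/(2\ell)$ in absolute value. A large constant $T$ gives (a).

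## Appendix B. Arbitrary order of updates

We prove Theorem 2. The polynomial $\Psi$ is now stored directly, without auxiliary or reference neurons. As in [8], we sample the memories from a distribution whose low order moments carry the desired interactions.

**The neurons.** Fix $\Lambda<\lambda<\lambda_+$, and apply Lemma 2 with $\kappa_0=2/(1-6\delta)$ and a small $\alpha$. Represent each $z_j$ as the average of a group of $R$ neurons. This gives $L=Rk\ell$ code neurons $y$. Add background neurons up to a total of $N=\lfloor(1/4-2\alpha)L/\delta\rfloor$. Let $b$ now denote the sum of the current background values divided by $N$.

Suppose the cue has $\delta_1N$ errors in the background and $\delta_2N$ in the code, with $\delta_1+\delta_2\le\delta$. Call a state *admissible* if it has at most $\delta_1N$ and $(1+\alpha)\delta_2N$ such errors, respectively. Since $\delta<1/6$,
$$\frac{\delta-\delta_1}{1-4\delta-2\delta_1}\le\frac{\delta}{1-4\delta}.$$
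For small $\alpha$ and large $N$, every admissible state therefore satisfies
$$b\ge1/\kappa_0,\qquad b+2a(1+\alpha)\delta_2+2\alpha\le\lambda b. \tag{12}$$

**The interactions.** In $\Psi$, drop the constant term and replace each power $z_j^p$ by the average of the products of $p$ distinct neurons of group $j$. This gives a local multilinear polynomial $P(y)=\sum_SP_Sy_S$ of some bounded degree $d$, where $y_S=\prod_{i\in S}y_i$.

Changing one neuron of group $j$ from $-1$ to $+1$ changes $P(\kappa y)$ by
$$\frac{2\kappa}{R}\Big[(\partial_j\Psi)(\kappa z)+O(1/R)\Big],$$
uniformly for $1\le\kappa\le\kappa_0$. Fix $R$ large. In a safe block this change then has sign $\zeta_j$ and magnitude at least a positive constant.

**The memories.** Choose $N$ of order $e^{c_2n}$, with $c_2>0$ small, and put $\vartheta=N^{-d-2}$. Draw $K=\lfloor\lambda_+^n\rfloor$ independent memories. Each equals $1$ on the background and $a\chi$ on the code neurons. Relative to the uniform distribution, $\chi\in\{\pm1\}^L$ has density
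$$1+\vartheta\sum_SP_S\,\frac{(N/a)^{|S|}}{n(n-1)\cdots(n-|S|+1)}\,\chi_S .$$
For large $n$ this density lies between $0$ and $2$.

Consider any state with $b\ge1/\kappa_0$. For uniform $\chi$, writing finite differences as integrals gives
$$\mathbb E\Big[\chi_S\,F\Big(b+\frac aN\sum_i\chi_iy_i\Big)\Big]=y_S\,(a/N)^{|S|}\ \mathbb E\,F^{(|S|)}(b+t).$$
Here $t$ is $a/N$ times a sum of $L$ independent variables. Of these, $|S|$ are uniform on $[-1,1]$ and the rest are uniform signs.

We have $|t|\le N^{-1/3}$ except with probability $2e^{-N^{1/3}/2}$. Since $N$ is exponential in $n$, the last expectation equals $F^{(|S|)}(b)(1+o(1))$. For a sampled memory, therefore,
$$b^{-n}\,\mathbb E\,F(m_\mu)=\phi(b)+\vartheta\sum_SP_S\,b^{-|S|}\big(1+o(1)\big)\,y_S .$$
Neither $\phi(b)$ nor the $o(1)$ terms depend on $y$, and each neuron occurs in boundedly many sets $S$. Taking $\kappa=1/b$, we see that correcting a neuron in a safe block raises this expectation by at least $c\vartheta$.

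**Concentration.** Put $X_\mu=\min\big(b^{-n}F(m_\mu),\lambda^n\big)$. The same tail bound shows that $X_\mu$ has mean $1+o(1)$, and that the truncation changes its mean by $o(\vartheta)$. Its variance is at most $2\lambda^n$.

By Bernstein's inequality, the average of the $X_\mu$ differs from its mean by more than a given small multiple of $\vartheta$ with probability at most $2\exp(-cK\vartheta^2/\lambda^n)$. For small $c_2$ this is below $4^{-N}$. With probability tending to one, the estimate thus holds at all states with $b\ge1/\kappa_0$.

For a fixed codeword, the code neurons contribute at most $\alpha$ to every overlap, except with probability $4Ke^{-\alpha^2N/2}=o(1)$. So we can choose the memories so that the concentration estimate holds and at least half of the codewords have this property.

**The dynamics.** Consider one of these codewords, completed by $+1$ on the background. By (12), the truncation is inactive at every admissible state, and also after one further flip of a code neuron. Hence every neuron in a safe block strictly prefers its correct value. Some overlap is positive, so every background neuron strictly prefers $+1$.

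Part (b) of Lemma 2 now shows that, under any schedule that updates each neuron infinitely often, the trajectory stays admissible and converges to the codeword. This gives at least $2^{k-1}\ge\exp(e^{cn})$ attractors.

One clause of Theorem 2 must be narrowed. The argument excludes ties at background neurons and in safe blocks, but not in unsafe blocks, where Lemma 2 allows arbitrary updates. The words "no tie occurs on the way" should therefore be replaced by **"however ties are resolved"**. That is the form proved here, and it is the only form used in the abstract and the discussion.
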